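# Nonlinear feature maps with Poincaré constant close to one on augmented input space

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based nonlinear dimension reduction learns a feature map by minimizing a gradient alignment loss. This loss bounds the reconstruction error up to the Poincaré constant of the input conditioned on the features, and controlling that constant is an open problem. We show that, for strongly log-concave inputs, it can be brought arbitrarily close to one with a number of features independent of the input dimension. Firstly, we exhibit a convex class of diffeomorphism-based features on the augmented input space, all of whose level sets have Poincaré constant at most $1/(1-\varepsilon)$. With polynomially many features, this class matches the loss of any polynomial map of bounded degree, and of any smooth neural network of bounded depth and spectral norms, whatever its width. For Gaussian inputs, it approximates every function with two square-integrable derivatives at a dimension-free rate. Secondly, we certify a polynomial or neural feature map that has already been learned, by appending explicit random features. The error bound then holds with constant $1+\varepsilon$, up to a remainder whose size affects the number of features only logarithmically. This number is optimal in the worst case, up to logarithmic factors.

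**Keywords:** nonlinear feature learning, certified dimension reduction, augmented space, Poincaré Inequality, regularity lemma.

## 1 Introduction

Building a surrogate of an expensive model $u$ with many input variables is much easier when $u$ depends on its input through a few features. When gradients of $u$ are available, one can search for a feature map $g$ whose Jacobian is aligned with them. For linear features, this is the Active Subspace method (Constantine et al., 2014; Zahm et al., 2020). It comes with a certificate: for a standard Gaussian input, the alignment loss is an upper bound on the reconstruction error. However, a function as simple as $\|x\|^2$ requires a number of linear features proportional to the dimension.

Nonlinear features remove this limitation (Zhang et al., 2019; Bigoni et al., 2022), but the certificate then involves the Poincaré constants of the level sets of $g$. Verdière et al. (2025) make these level sets connected by taking $g$ to be the first components of a diffeomorphism, and they gain expressiveness by augmenting the input with noise variables. They leave two questions open: how to control the Poincaré constant, and how to choose the latent and augmented dimensions a priori. Nouy and Pasco (2025) and Pasco and Nouy (2026) also identify the first question as the main theoretical difficulty of the method.

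In this paper we address the two questions together, by showing that a dimension-free increase of the latent dimension brings the constant close to one. Our first result (Proposition 3 and Theorem 4) concerns features whose Hessians are small in operator norm. They satisfy the error bound of (Verdière et al., 2025) with constant $1/(1-\varepsilon)$, and yet they do as well as polynomial maps and deep networks. To our knowledge, no class with a bounded constant was known to have this approximation power. Our second result (Theorem 8) certifies a given feature map by appending random combinations of its derivatives, or of its backpropagated signals. It requires no evaluation of $u$.

The proofs borrow from several sources. The splitting of polynomials behind Theorem 4 is related to the decompositions of De and Servedio (2014) and Kane (2017), whose sizes grow extremely fast with the degree. With noisy features, the pieces need not be jointly regular. A greedy argument in the style of Frieze and Kannan (1999) then suffices, and gives polynomial bounds for fixed degree. The idea of appending derivatives comes from Thom's lemma, by which sign conditions on a univariate polynomial and all its derivatives define a connected set (Bochnak et al., 1998). We also use the martingale of posterior measures underlying stochastic localization (Eldan, 2013; Chen and Eldan, 2022).

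Section 2 sets up the problem. Section 3 introduces the new class of features, and Section 4 explains how to certify a learned feature map. Section 5 gives lower bounds. All proofs are in the appendices.

## 2 Problem statement and methodology

Throughout, $\mathbf X$ has density $e^{-V}$ on $\mathbb R^d$, where $V$ is smooth and $\nabla^2V\succeq I_d$. The main example is the standard Gaussian, to which independent inputs can be reduced (Verdière et al., 2025, Remark 11). We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a tensor-valued function $f$, we let $\|f\|_p=\mathbb E[\|f(\mathbf X)\|_F^p]^{1/p}$.

Let $\boldsymbol\Xi\in\mathbb R^m$ be independent of $\mathbf X$, and let $g(x,\xi)$ be the first $m$ components of a diffeomorphism from the augmented input space onto $\mathbb R^{d+m}$. For $u\in\mathcal C^1(\mathbb R^d)$, the *reconstruction error* and the *input space loss* are

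$$
\mathcal E_u(g)=\min_f\mathbb E\big[(u(\mathbf X)-f\circ g(\mathbf X,\boldsymbol\Xi))^2\big],\qquad
\mathcal J_u(g)=\mathbb E\Big[\Big\|\Pi_{\ker\nabla g(\mathbf X,\boldsymbol\Xi)}\binom{\nabla u(\mathbf X)}{0}\Big\|^2\Big].
$$

For a class $\mathcal G$ of such maps, let $\mathbb C(\mathcal G)$ be the supremum, over $g\in\mathcal G$ and $z\in\mathbb R^m$, of the Poincaré constant of $(\mathbf X,\boldsymbol\Xi)$ conditioned on the level set $\{g=z\}$. By (Verdière et al., 2025, Proposition 2 and Section 4),

$$
\mathcal E_u(g)\le\mathbb C(\mathcal G)\,\mathcal J_u(g)\qquad\text{for all }g\in\mathcal G. \tag{1}
$$

Any smooth $h:\mathbb R^d\to\mathbb R^{m_0}$ defines a feature map $g_h(x,\xi)=h(x)+\xi$, which we always use with standard Gaussian $\boldsymbol\Xi$. Proposition 9 of the same paper and the Woodbury identity give

$$
\mathcal J_u(g_h)=\mathbb E\big[\nabla u^\top(I_d+\nabla h^\top\nabla h)^{-1}\nabla u\big]
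=\mathbb E\Big[\min_{a\in\mathbb R^{m_0}}\|\nabla u-\nabla h^\top a\|^2+\|a\|^2\Big]. \tag{2}
$$

This loss can only decrease when components are appended to $h$. As $\lambda\to\infty$, $\mathcal J_u(g_{\lambda h})$ decreases to the noiseless loss $\mathbb E[\|\Pi_{\ker\nabla h}\nabla u\|^2]$, provided $\|\nabla u\|_2<\infty$.

A small loss does not by itself imply a small error. For Gaussian $\mathbf X$, $u(x)=x_1$ and $h(x)=\lambda x_1^2$, we have

$$
\mathcal E_u(g_h)=1,\qquad \mathcal J_u(g_h)=\mathbb E[(1+4\lambda^2\mathbf X_1^2)^{-1}]\le1/\lambda. \tag{3}
$$

Our strategy is to replace $g_h$ by a larger feature map whose loss is essentially no greater, and for which (1) holds with a constant close to one. We do this for the following maps.

**Definition 1 (Standard maps)** A map $h:\mathbb R^d\to\mathbb R^{m_0}$ is *standard*, with *size* $S$, in either of two cases.

- It is a polynomial of degree at most $q$, where $q\ge2$, and $S^2=\sum_{r=1}^q\|\nabla^rh\|_2^2$.
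- It is a network with $L\ge1$ hidden layers of arbitrary widths,
$$z^1=W_0x+b_0,\qquad z^{l+1}=W_l\,\sigma(z^l)+b_l,\qquad h=z^{L+1},$$
and $S=\|W_L\|_F$. Here $\|W_l\|\le\rho$ for $l<L$, with $\rho\ge1$. The smooth activation $\sigma$ acts coordinatewise and may differ between units. Its derivatives of orders $1,\dots,L+1$ are bounded by $\rho$.

Unless it is said to be absolute, $C$ denotes a constant depending only on $q$, or only on $(L,\rho)$. It never depends on $d$, on $V$ or on the widths.

## 3 A universal class with Poincaré constant close to one

### 3.1 Almost linear features

**Definition 2** Let $\boldsymbol\Xi$ be uniform on $(-\frac\pi2,\frac\pi2)^m$ and let $\tau=\operatorname{artanh}\circ\sin$ act coordinatewise. For smooth $H:\mathbb R^d\to\mathbb R^m$, put $\kappa(H)=\sum_{a=1}^m\sup_x\|\nabla^2H_a(x)\|$. The class of *almost linear features* is

$$
\mathcal F_m^\varepsilon=\big\{(x,\xi)\mapsto H(x)+\tau(\xi)\ \big|\ \kappa(H)\le\varepsilon\big\}.
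$$

This class is convex. For $g\in\mathcal F_m^\varepsilon$, the map $(x,\xi)\mapsto(g(x,\xi),x)$ is a diffeomorphism onto $\mathbb R^{m+d}$. The function $\tau$ is chosen so that the metric of a level set matches the Hessian of its potential. The next proposition is then a consequence of the Brascamp–Lieb inequality; the proof is given in Appendix A.

**Proposition 3** *For all $d$, $m$ and $0\le\varepsilon<1$, we have $\mathbb C(\mathcal F_m^\varepsilon)\le1/(1-\varepsilon)$. Moreover, for $g=H+\tau$,*

$$
\mathcal J_u(g)=\mathbb E[\nabla u^\top G_H^{-1}\nabla u],\qquad G_H(x,\xi)=I_d+\sum_a\cos^2(\xi_a)\,\nabla H_a(x)\nabla H_a(x)^\top. \tag{4}
$$

### 3.2 Approximation power

In high dimension, a function with a small Hessian can be far from linear. For instance, $\|x\|^2/\sqrt d$ has Hessian of norm $2/\sqrt d$, but under the Gaussian measure it has variance $2$ and is uncorrelated with every linear function. Our first main result says that such functions suffice in general. The proof is given in Appendix B.

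**Theorem 4** *Let $\varepsilon,\delta\in(0,\frac12]$.*

*(i) For every standard map $h$, there exist $m\le\big(m_0(1+S)/(\varepsilon\delta)\big)^C$ and $g\in\mathcal F_m^\varepsilon$ such that, for all $u\in\mathcal C^1(\mathbb R^d)$,*

$$
(1-\varepsilon)\,\mathcal E_u(g)\le\mathcal J_u(g)\le(1+\delta)\,\mathcal J_u(g_h)+\delta\|\nabla u\|_4^2 .
$$

*(ii) Let $\mathbf X$ be standard Gaussian. For every $u\in\mathcal C^2(\mathbb R^d)$ with $\|\nabla u\|_2^2+\|\nabla^2u\|_2^2\le1$, there exists $g\in\mathcal F_m^\varepsilon$ with*

$$
(1-\varepsilon)\,\mathcal E_u(g)\le\mathcal J_u(g)\le\delta,\qquad m\le\varepsilon^{-\exp(C\delta^{-1}\log(1/\delta))},
$$

*where $C$ is absolute.*

Thus the minimum of the loss over $\mathcal F_m^\varepsilon$ is a valid certificate, and it competes with the uncertified loss of every standard map. If $u$ is itself a standard map of size at most one, taking $h=u/\sqrt\delta$ shows that the certified error decays like a power of $1/m$. Part (ii) resembles Friedgut's junta theorem (Friedgut, 1998), with almost linear features in place of coordinates. It is false for $\varepsilon=0$, see Proposition 10.

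The proof splits each component of $h$ into two parts. One is built from a few maps of lower degree or depth, and is handled by induction. The other has a small Hessian near most points, and a dimension-free extension theorem makes its Hessian small everywhere.

## 4 Certifying a learned feature map by adding features

The exponent $C$ in Theorem 4 is large, and the construction discards $h$. We now keep $h$ and append a nearly optimal number of explicit features. The obstruction in (3) is curvature in a direction where the Jacobian vanishes, and the next definition excludes it.

**Definition 5** A smooth vector-valued map $\Phi$ is *$K$-slow* if $\|\nabla\partial_v\Phi(x)\|_F\le K^{-1}\|\partial_v\Phi(x)\|$ for all points $x$ and directions $v$.

Put $\nu=q-1$ for polynomials and $\nu=(3^L-1)/2$ for networks. The following proposition is proved in Appendix C.

**Proposition 6** *Let $h$ be standard, $p\ge2$ and $K\ge\sqrt p$. There is an explicit map $\tilde h$ such that $\Phi=(h,\tilde h)$ is $K$-slow and $\|\nabla\Phi\|_p\le CSK^\nu$.*

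For a polynomial, $\tilde h=(K\nabla h,\dots,K^{q-1}\nabla^{q-1}h)$. For a network, $\tilde h$ consists of backpropagated signals multiplied by slowly varying sines and cosines of the preactivations. The map $\tilde h$ has very many components, but the bound on its Jacobian allows us to compress it with a random matrix.

Slowness only gives convexity of the conditional potential at typical points. To pass to a global inequality, we reveal the features gradually. Let $H:\mathbb R^d\to\mathbb R^m$ be a smooth, possibly random map and let $\mathbf B$ be a Brownian motion in $\mathbb R^m$, with $H$, $\mathbf B$, $\mathbf X$ independent. Put $\mathbf Y_t=tH(\mathbf X)+\mathbf B_t$. The law $\mu_t$ of $\mathbf X$ given $H$ and $(\mathbf Y_s)_{s\le t}$ has density proportional to $e^{-U_t}$, where

$$
U_t=V-\mathbf Y_t\cdot H+\tfrac t2\|H\|^2 .
$$

We also write $G_t=I_d+t\nabla H^\top\nabla H$.

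**Proposition 7** *Let $\alpha\in[\frac14,1]$, $R\ge1$ and $\eta>0$. Let $b_t(x)$ be the least $b\ge0$ such that $\nabla^2U_t(x)\succeq\alpha G_t(x)-bI_d$. Assume that, for all $t\in[0,1]$,*

$$
\mathbb E\big[b_t(\mathbf X)^2+(1+\|\nabla H(\mathbf X)\|_F^2)\,\mathbf 1_{\|H(\mathbf X)\|>R}\big]\le\eta^5. \tag{5}
$$

*Then there is a function $\Delta\ge0$ of $H$ with $\mathbb E[\Delta^2]\le CmR^2\sqrt\eta$, where $C$ is absolute, such that almost surely every locally Lipschitz $u:\mathbb R^d\to[0,1]$ satisfies*

$$
\mathcal E_u(g_H)^{1/2}\le\big(\mathcal J_u(g_H)/\alpha\big)^{1/2}+\Delta .
$$

This auxiliary result, proved in Appendix D, is a weak Poincaré inequality in the sense of Röckner and Wang (2001). Huang et al. (2024) obtain such inequalities from covariance bounds along a localization process. Our argument instead tracks the mass of poorly connected sets, in the spirit of expander pruning (Saranurak and Wang, 2019).

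We can now state our second main result. The proof is given in Appendix E.

**Theorem 8** *Let $h$ be standard, $\varepsilon,\delta\in(0,\frac12]$ and $\ell=\log\big(m_0(1+S)/(\varepsilon\delta)\big)$. There exist $K\le C\sqrt\ell/\varepsilon$ and*

$$
n\le C(1+S^2)\,(\ell/\varepsilon^2)^\nu
$$

*with the following property. Let $\tilde h$ be as in Proposition 6, let $\Gamma$ be a matrix with $n$ rows and independent standard Gaussian entries, and put*

$$
h^+=\Gamma\tilde h/\sqrt n,\qquad H=(h,h^+).
$$

*With probability at least $1-\delta$ over $\Gamma$, we have $\|\nabla h^+\|_2^2\le n$ and, simultaneously for all $u\in\mathcal C^1(\mathbb R^d)$,*

$$
\mathcal E_u(g_H)^{1/2}\le(1+\varepsilon)\,\mathcal J_u(g_H)^{1/2}+\delta\|u\|_4. \tag{6}
$$

Since $\mathcal J_u(g_H)\le\mathcal J_u(g_h)$, the loss minimized during training certifies the completed map. No assumption is made on the rank of $\nabla h$ or on its level sets. The bound on $\nabla h^+$ shows that the added features have a bounded average signal-to-noise ratio, so they do not hide the input in a few very precise numbers.

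**Remark 9** Suppose that a standard map $h$ was learned without augmentation, and that $\nabla h\nabla h^\top\succeq c^2I$. This covers the first components of an additive coupling flow built from such networks, since identity activations are allowed. By (2),

$$
\mathcal J_u(g_{\lambda h})\le\mathbb E[\|\Pi_{\ker\nabla h}\nabla u\|^2]+\|\nabla u\|_2^2/(c\lambda)^2 .
$$

Applying Theorem 8 to $\lambda h$ shows that the noiseless loss is also a certificate, up to a term of order $1/n$ times logarithmic factors.

## 5 Lower bounds

The next proposition shows that three aspects of these results cannot be avoided. The proof is given in Appendix F.

**Proposition 10** *Let $\mathbf X$ be standard Gaussian. There are absolute constants $c,\lambda>0$ such that the following hold.*

*(i) For every $d$, some $u$ as in Theorem 4(ii) satisfies $\mathcal E_u(g)\ge\frac14(1-m/d)$ for all $g\in\mathcal F_m^0$.*

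*(ii) For every $m\ge2$, there are $d$ and $u$ as in Theorem 4(ii) such that $\mathcal J_u(g)\ge c/\log^2m$ for all $g\in\mathcal F_m^{1/2}$.*

*(iii) Let $h(x)=\lambda(x_1^2,\dots,x_d^2)$, so that $S^2=8\lambda^2d$. Let $h^+$ be any smooth map with $n$ components such that (6) holds for all $u$, with $\varepsilon,\delta\le c$. Then*

$$
n\log\big(1+\|\nabla h^+\|_2^2/n\big)\ge2d/3 .
$$

Thus some curvature is necessary, and the latent dimension in Theorem 4(ii) cannot be polynomial in $1/\delta$. The factor $S^2$ in Theorem 8 is optimal in the worst case over $h$, up to logarithms.

## 6 Conclusion

For strongly log-concave inputs, gradient-based nonlinear feature learning can be certified with essentially the same constant as the Active Subspace method. The latent and augmented dimensions can be taken equal, and chosen without reference to the input dimension. One can either train in the class $\mathcal F_m^\varepsilon$, or train a standard map and complete it afterwards.

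These results concern population losses, and their constants grow quickly with the degree or depth. We have not treated sample complexity, multiplicative coupling layers or the feature space loss. We do not know whether the remainder in (6) can be removed at the same cost, nor whether the factor $S^2$ is needed when $m_0$ is fixed.

## Appendix A. Proof of Proposition 3

The level set $\{g=z\}$ is the graph over $x\in\mathbb R^d$ of $\xi_a=\tau^{-1}(t_a)$, where $t_a=z_a-H_a(x)$. Since $(\tau^{-1})'(t_a)=\operatorname{sech}t_a=\cos\xi_a$, its induced metric is $G_H$. The tangential gradient of a function $w(x)$ therefore has squared norm $\nabla w^\top G_H^{-1}\nabla w$, which gives (4).

The density of $\tau(\boldsymbol\Xi_a)$ is proportional to $\operatorname{sech}$. The conditional density of $\mathbf X$ is thus proportional to $e^{-U}$ with $U=V+\sum_a\log\cosh t_a$, and

$$
\nabla^2U=\nabla^2V+\sum_a\operatorname{sech}^2(t_a)\nabla H_a\nabla H_a^\top-\sum_a\tanh(t_a)\nabla^2H_a\succeq G_H-\varepsilon I_d\succeq(1-\varepsilon)G_H .
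$$

The inequality $\operatorname{Var}(w)\le\mathbb E[\nabla w^\top(\nabla^2U)^{-1}\nabla w]$ of Brascamp and Lieb (1976) concludes the proof. ∎

## Appendix B. Proof of Theorem 4

We use three known results.

First, $\mathbf X$ satisfies the Poincaré inequality with constant $1$ and, by Aida and Stroock (1994),

$$
\|f\|_p^2\le\|f\|_2^2+(p-2)\|\nabla f\|_p^2\qquad(p\ge2). \tag{7}
$$

For tensor-valued $f$, this follows by applying the scalar inequality to $\|f\|_F$.

Second, let $M$ be a centered vector-valued polynomial, $\Psi$ a convex function, and $\mathbf Z$ a standard Gaussian vector independent of $\mathbf X$. Then

$$
\mathbb E\,\Psi(M(\mathbf X))\le\mathbb E\,\Psi\Big(\frac\pi2\sum_i\mathbf Z_i\,\partial_iM(\mathbf X)\Big). \tag{8}
$$

For Gaussian $\mathbf X$, this is the Maurey–Pisier inequality, valid for locally Lipschitz $M$ (Pisier, 1986). In general, $\mathbf X$ is a $1$-Lipschitz image of a Gaussian vector (Caffarelli, 2000). This gives (8) with a conditionally Gaussian $\mathbf Z$ of covariance at most $I_d$, and Jensen's inequality lets us raise the covariance to $I_d$.

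Third, suppose that all $x,y$ in a set $E$ satisfy

$$
|F(y)-F(x)-\nabla F(x)\cdot(y-x)|\le\gamma\|x-y\|^2,\qquad\|\nabla F(x)-\nabla F(y)\|\le\gamma\|x-y\|. \tag{9}
$$

Then some function on $\mathbb R^d$ with $5\gamma$-Lipschitz gradient has the same values and gradients as $F$ on $E$ (Le Gruyer, 2009; Azagra et al., 2018, Equation (1.1) and Theorem 3.4).

The *level* of a standard map is $q-1$ or $L$. Affine functions have level $0$, and their size is the norm of their gradient.

**Lemma 11** *Let $f$ be a scalar standard map of size at most $1$, and let $D\ge2$. Then*

$$
\nabla f=\nabla F+\sum_{i=1}^Nc_i\nabla f_i,
$$

*where the $c_i$ are functions, the $f_i$ are maps of the same type as $f$ with lower level and size at most $1$, and*

$$
\|\nabla F\|_2\le C,\qquad\mathbb E\Big[\sup_{\|y-\mathbf X\|\le D}\|\nabla^2F(y)\|\Big]\le\frac1D,\qquad N+\sum_i\mathbb E|c_i(\mathbf X)|\le D^{C_1}.
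$$

*Here $C_1$ depends only on $q$ or $(L,\rho)$. For polynomials, one can take $C=1$ and $C_1=O(q)$.*

*Proof for polynomials.* In this part the constants are absolute. For a symmetric tensor $T$ of order $a$, let $P_T$ be the polynomial with $\nabla^aP_T=T$ and $\mathbb E[\nabla^rP_T(\mathbf X)]=0$ for $0\le r<a$. The Poincaré inequality and (7) give, for all $r$,

$$
\|\nabla^rP_T\|_2\le\|T\|_F,\qquad\|\nabla^rP_T\|_4^2\le2^{a+1}\|T\|_F^2. \tag{10}
$$

A *flattening* of a tensor of order $r$ is its representation as a $d^a\times d^{r-a}$ matrix, with $1\le a<r$.

Fix $\eta\in(0,1)$ and start from $T=\nabla^qf$. Suppose that a flattening of $T$ has operator norm $\lambda>\eta$. Its top unit singular vectors $A,B$ are symmetric tensors, and we replace $T$ by $T-\lambda\operatorname{Sym}(A\otimes B)$. This lowers $\|T\|_F^2$ by at least $\lambda^2$. The process therefore stops after at most $\eta^{-2}$ steps, with $\sum_i\lambda_i\le1/\eta$.

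Let $F=P_T$ for the final $T$, and let $a_i$ be the order of $A_i$. Then

$$
f_0=f-F-\sum_i\lambda_i\binom q{a_i}^{-1}P_{A_i}P_{B_i}
$$

has degree less than $q$. By (10) and the Leibniz rule, its size is at most $C^q/\eta$. Differentiating this identity and normalizing $f_0$, $P_{A_i}$, $P_{B_i}$ gives the decomposition, with $N\le2\eta^{-2}+1$ and $\sum_i\mathbb E|c_i|\le C^q/\eta$. Moreover $\|\nabla F\|_2\le1$.

It remains to bound the Hessian. Let $\beta_r$ be the largest value of $\mathbb E\operatorname{tr}[(MM^\top)^2]$ over flattenings $M$ of $\nabla^rF(\mathbf X)$, so that $\beta_q\le\eta^2$. For $Q=\sum_i\mathbf Z_iM_i$ with fixed matrices $M_i$, Wick's formula and the Cauchy–Schwarz inequality give

$$
\mathbb E\operatorname{tr}[(QQ^\top)^2]\le\operatorname{tr}\Big[\Big(\sum_iM_iM_i^\top\Big)^2\Big]+2\operatorname{tr}\Big[\Big(\sum_iM_i^\top M_i\Big)^2\Big].
$$

When $M_i=\partial_iM$, the two traces on the right correspond to flattenings of $\nabla^{r+1}F$. Hence (8) yields $\beta_r\le3(\pi/2)^4\beta_{r+1}\le20\beta_{r+1}$ for $2\le r<q$. Every flattening thus has expected operator norm at most $3^q\sqrt\eta$. Taylor's formula gives

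$$
\mathbb E\Big[\sup_{\|y-\mathbf X\|\le D}\|\nabla^2F(y)\|\Big]\le q3^q\sqrt\eta\,D^{q-2},
$$

and we take $\eta=D^{-Cq}$.

*Proof for networks.* Fix $\eta\in(0,1)$ and put $\omega^L=W_L^\top$. For $l=L,\dots,1$, let $c^l$ be the vector $\mathbb E[\omega^l(\mathbf X)]$ with all entries of modulus at most $\eta$ set to zero, and put

$$
\omega^{l-1}=W_{l-1}^\top\big(\sigma'(z^l)\odot(\omega^l-c^l)\big).
$$

This is the backpropagation recursion of $F=f-\sum_lc^l\cdot\sigma(z^l)$, so $\nabla F=\omega^0$. By induction, $\|\omega^l\|\le C$ everywhere and $\|c^l\|\le C$. Each $c^l$ therefore has at most $C/\eta^2$ nonzero entries, and $\ell^1$ norm at most $C/\eta$. The decomposition follows, the $f_i$ being the functions $z^l_k/\rho$ with $c^l_k\ne0$.

Let $s_l(x)=\max_{j\ge l}\|\omega^j(x)-c^j\|_{\ell^\infty}$, so that $s_L\le\eta$. Differentiating the recursion and using $\|\nabla z^l\|\le C$ gives, for $0\le l<L$,

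$$
\|\nabla\omega^l\|_F\le C,\qquad\|\nabla\omega^l\|\le Cs_{l+1}. \tag{11}
$$

By (7) and the Poincaré inequality,

$$
\sum_k\mathbb E|\omega^l_k-\mathbb E\omega^l_k|^4\le9\sum_k\mathbb E\|\nabla\omega^l_k\|^4\le C\,\mathbb E[s_{l+1}^2].
$$

Hence $\mathbb E[s_l^2]\le C(\eta^2+\mathbb E[s_{l+1}^2]^{1/2})$, and so $\mathbb E[s_1]\le C\eta^{2^{1-L}}$.

On the ball of radius $D$ about $x$, (11) gives $\sup s_l\le s_l(x)+CD\sup s_{l+1}$. On that ball we thus have $\|\nabla^2F\|\le C\sup s_1\le CD^Ls_1(x)$. Taking $\eta=D^{-C}$ concludes the proof. ∎

Write $|v|_H=(v^\top G_H(\mathbf X,\boldsymbol\Xi)^{-1}v)^{1/2}$. This random norm is at most $\|v\|$, and it can only decrease when components are appended to $H$. We also have

$$
|\nabla H_a|_H\le1/\cos\boldsymbol\Xi_a,\qquad\mathbb P(\cos\boldsymbol\Xi_a<s)\le s. \tag{12}
$$

**Lemma 12** *Let $f$ be scalar, of level $j$ and size at most $1$, and let $s\in(0,\frac12]$. There is a smooth $H$ with at most $s^{-e_j}$ components such that $\kappa(H)\le s$ and $\mathbb P(|\nabla f|_H>s)\le s$. Here $e_j\le C$. For polynomials, $e_j\le(Cq)^q$ with $C$ absolute.*

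*Proof.* At level $0$, take $H=f/s^2$ and use (12).

At level $j\ge1$, apply Lemma 11 with $D=480R/s^3$, where $R=C/s$. Let $E$ be the set of points $x$ such that

$$
|F(x)-\mathbb EF|+\|\nabla F(x)\|\le R,\qquad\sup_{\|y-x\|\le D}\|\nabla^2F(y)\|\le R/D .
$$

For $C$ large enough, Markov's inequality gives $\mathbb P(\mathbf X\notin E)\le s/4$.

Condition (9) holds on $E$ with $\gamma=3R/D$. For $\|x-y\|\le D$, this follows from the Hessian bound. For $\|x-y\|>D$, it follows from the bounds on $F$ and $\nabla F$. Extending and then mollifying, we obtain a smooth $\tilde F$ with $\|\nabla^2\tilde F\|\le15R/D$ everywhere and $\|\nabla\tilde F-\nabla F\|\le s/4$ on $E$.

The first component is $H_1=16\tilde F/s^2$. It satisfies $\kappa(H_1)\le s/2$, and by (12) it ensures $|\nabla F|_H\le s/2$ with probability at least $1-s/2$.

The other components come from the induction hypothesis, applied to each $f_i$ with $s'=s^2/(8D^{C_1})$. They add at most $Ns'\le s/2$ to $\kappa(H)$. With probability at least $1-s/2$, we have both $|\nabla f_i|_H\le s'$ for all $i$ and $\sum_i|c_i|\le4D^{C_1}/s$. On that event, $|\sum_ic_i\nabla f_i|_H\le s/2$.

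The number of components is at most $1+D^{C_1}(s')^{-e_{j-1}}$. We can therefore take $e_j=CC_1(1+e_{j-1})$, with $C$ absolute for polynomials. ∎

*Proof of Theorem 4.* In both parts, the first inequality follows from (1) and Proposition 3.

(i) Apply Lemma 12 to each $h_b/(1+S)$ with $s=\varepsilon\delta^2/(m_0(1+S))$, and concatenate the resulting maps. Then $\kappa(H)\le\varepsilon$, and $m$ is as claimed. Outside an event of probability at most $\delta^2$, we have $\sum_b|\nabla h_b|_H^2\le\delta$. There, for every $a\in\mathbb R^{m_0}$,

$$
|\nabla u|_H^2\le\big(\|\nabla u-\nabla h^\top a\|+\sqrt\delta\,\|a\|\big)^2\le(1+\delta)\big(\|\nabla u-\nabla h^\top a\|^2+\|a\|^2\big).
$$

The exceptional event contributes at most $\delta\|\nabla u\|_4^2$ to (4). We conclude by (2).

(ii) Let $P$ be the Hermite expansion of $u$ truncated at degree $q=\lceil4/\delta\rceil$. Then $\|\nabla(u-P)\|_2^2\le\|\nabla^2u\|_2^2/q\le\delta/4$. The size of $P$ is at most $\sqrt{q!}$, and $\|\nabla P\|_4^2\le2^qq!$ by (7). Lemma 12, applied to $P/\sqrt{q!}$ with $s=\varepsilon q^{-6q}$, gives

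$$
\mathcal J_P(g)\le q!\,(s^2+2^q\sqrt s)\le\delta/4 .
$$

The triangle inequality yields $\mathcal J_u(g)\le\delta$, and $m\le s^{-(Cq)^q}$ gives the stated bound. ∎

## Appendix C. Proof of Proposition 6

*Polynomials.* Let $\Phi=(K^r\nabla^rh)_{0\le r<q}$. Since $\nabla^{q+1}h=0$,

$$
\|\nabla\partial_v\Phi\|_F^2=\sum_{r=0}^{q-2}K^{2r}\|\partial_v\nabla^{r+1}h\|_F^2\le K^{-2}\|\partial_v\Phi\|^2 .
$$

Iterating (7) gives $\|\nabla^rh\|_p^2\le p^{q-r}S^2$ for $r\geq1$. As $p\le K^2$, we obtain $\|\nabla\Phi\|_p^2\le qK^{2(q-1)}S^2$.

*Networks.* Say that $\Phi$ is $(K,j)$-slow if $\|\nabla^r\partial_v\Phi\|_F\le K^{-1}\|\partial_v\Phi\|$ for all $v$ and $1\le r\le j$. We build the extension from the output layer backwards. The affine output map is $(K,j)$-slow for all $K$ and $j$. Precomposition with an affine map whose linear part has norm at most $\rho$ divides $K$ by at most $\rho^j$, and multiplies $\sup\|\nabla\Phi\|_F$ by at most $\rho$.

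To pass through an activation, let $\Phi$ be $(A^3,j+1)$-slow, with $A\ge1$ and $1\le j\le L$. Identifying complex numbers with pairs of reals, define

$$
\Psi=\Phi\circ\sigma,\qquad\tilde\Psi(z)=A^2\big(e^{\mathrm iz_k/A}\,(\partial_k\Phi)(\sigma(z))\big)_k .
$$

We claim that $(\Psi,\tilde\Psi)$ is $(A/C,j)$-slow, and that its Jacobian has Frobenius norm at most $CA\sup\|\nabla\Phi\|_F$.

We use three rules, valid for tensor-valued $f,f_k$ and for $1\le r\le j$, with constants independent of the widths:

$$
\begin{aligned}
\|\nabla^r(f\circ\sigma)\|_F&\le C\sum_{1\le t\le r}\|(\nabla^tf)\circ\sigma\|_F,\\
\big\|\nabla^r(e^{\mathrm iz_k/A}f_k)_k\big\|_F&\le C\sum_{0\le t\le r}A^{t-r}\big\|\nabla^t(f_k)_k\big\|_F,\\
\Big\|\nabla^r\sum_kv_k\sigma_k'f_k-\sum_kv_k\sigma_k'\nabla^rf_k\Big\|_F^2&\le C\sum_{0\le t<r}\sum_kv_k^2\|\nabla^tf_k\|_F^2 .
\end{aligned}
$$

They follow from the Faà di Bruno and Leibniz formulas. Indeed, differentiating a function of $z_k$ alone forces the corresponding tensor index to equal $k$. Within each term of these formulas, different values of $k$ therefore occupy different entries.

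Fix $v$ and put

$$
P=\big(v_k(\partial_k\Phi)\circ\sigma\big)_k,\qquad Q=\partial_v[(\nabla\Phi)\circ\sigma].
$$

Then

$$
\partial_v\tilde\Psi=\big(e^{\mathrm iz_k/A}(\mathrm iAP_k+A^2Q_k)\big)_k. \tag{13}
$$

At a given point $z$, let $\omega=\|P\|$ and $s=\|\partial_v\Psi\|$. Note that $s=\|(\partial_w\Phi)(\sigma(z))\|$ for $w=\sigma'(z)\odot v$. We apply the slowness of $\Phi$ in the direction $w$ and in the coordinate directions. Together with the first and third rules, this gives $\|Q\|\le s/A^3$ and, for $1\le r\le j$,

$$
\|\nabla^rP\|_F\le\frac{C\omega}{A^3},\qquad\|\nabla^rQ\|_F\le\frac{C(s+\omega)}{A^3},\qquad\|\nabla^r\partial_v\Psi\|_F\le C\Big(\frac s{A^3}+\omega\Big).
$$

By (13) and the second rule, $\|\nabla^r\partial_v(\Psi,\tilde\Psi)\|_F\le C(s+A\omega)/A$. By (13) again, $\|\partial_v\tilde\Psi\|$ differs from $A\omega$ by at most $s$. Hence

$$
\tfrac13(s+A\omega)\le\|\partial_v(\Psi,\tilde\Psi)\|\le2s+A\omega .
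$$

The lower bound proves slowness. The upper bound, squared and summed over the coordinate directions, proves the bound on the Jacobian.

We apply the claim at hidden layers $l=L,\dots,1$, with $j=l$ and $A=A_l$, where $A_1=CK$ and $A_{l+1}=CA_l^3$. The resulting map is $K$-slow and its first components are $h$. Its Jacobian has Frobenius norm at most $CS\prod_lA_l\le CSK^{(3^L-1)/2}$ everywhere. ∎

## Appendix D. Proof of Proposition 7

In this appendix, constants are absolute, test functions belong to $H^1_{\rm loc}$, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. We may assume $\eta\le1/50$, since otherwise $\Delta=1$ suffices.

**Lemma 13** *Let $\mu\propto e^{-U}$ be a probability measure with $U$ smooth. Assume $\nabla^2U\succeq\alpha G-bI_d$, where $G\succeq I_d$ is continuous, $b\geq0$ and $\|b\|_\mu\le\eta^2$. Let $w$ take values in $[0,1]$, and put $J(w)=\int\nabla w^\top G^{-1}\nabla w\,\mathrm d\mu$. Then some $\phi$ with values in $[0,1]$ satisfies*

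$$
\|\nabla\phi\|_\mu\le3\eta,\qquad\|w-\phi\|_\mu\le\sqrt{J(w)/\alpha}+\eta\le2\|\nabla w\|_\mu+\eta .
$$

*Proof.* Let $\phi$ minimize $\eta\|\phi-w\|_\mu^2+\|\nabla\phi\|_\mu^2$. By truncation, $0\le\phi\le1$. With $\operatorname{div}_\mu F=\operatorname{div}F-\nabla U\cdot F$, it solves $\operatorname{div}_\mu\nabla\phi=\eta(\phi-w)$. Elliptic regularity gives $\phi\in W^{2,r}_{\rm loc}$ for all finite $r$. Put $e=\|w-\phi\|_\mu\le1$.

Take compactly supported cutoffs $0\le\zeta\uparrow1$ with $\sup\|\nabla\zeta\|\to0$. Let

$$
F=\zeta\nabla\phi,\qquad a=\|\operatorname{div}_\mu F\|_\mu,\qquad s^2=\int\|\operatorname{Sym}\nabla F\|_F^2\,\mathrm d\mu .
$$

Then $a\to\eta e$, and the skew part of $\nabla F$ tends to zero in $L^2(\mu)$. Integrating by parts twice gives Bochner's identity,

$$
a^2=\int\big(F^\top\nabla^2U\,F+\operatorname{tr}[(\nabla F)^2]\big)\mathrm d\mu\ge\alpha\int F^\top GF\,\mathrm d\mu+s^2-\eta^2\|F\|_{L^4(\mu)}^2-o(1).
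$$

A further integration by parts gives

$$
\|F\|_{L^4(\mu)}^4=-\int(\phi-\tfrac12)\operatorname{div}_\mu(\zeta\|F\|^2F)\,\mathrm d\mu\le\tfrac12\|F\|_{L^4(\mu)}^2\,(a+2s+o(1)).
$$

Combine these inequalities, use $\eta^2s-s^2\le\eta^4/4$, and pass to the limit. This yields

$$
\alpha\int\nabla\phi^\top G\nabla\phi\,\mathrm d\mu\le(\eta e+\eta^2/2)^2, \tag{14}
$$

and in particular $\|\nabla\phi\|_\mu\le3\eta$.

We may assume $J(w)<\infty$. Testing the equation against $\phi$ shows that $\int\phi(w-\phi)\,\mathrm d\mu\ge0$. Testing it against $\zeta w$, passing to the limit and using (14), we obtain

$$
e^2\le\int w(w-\phi)\,\mathrm d\mu=\frac1\eta\int\nabla w\cdot\nabla\phi\,\mathrm d\mu\le\sqrt{J(w)/\alpha}\,(e+\eta/2).
$$

Hence $e\le\sqrt{J(w)/\alpha}+\eta/2$. ∎

Call $w$ *admissible* for $\mu$ if $0\le w\le1$, $\mu(w=0)\ge\frac12$ and $\|\nabla w\|_\mu\le3\eta$. Let

$$
\Theta(\mu)=\sup\Big\{\int w\,\mathrm d\mu\ \Big|\ w\text{ admissible for }\mu\Big\}\le\tfrac12 .
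$$

This is a supremum of a jointly Borel function over a Polish space, so $\Theta(\mu_t)$ is universally measurable. Call a time $t$ *good* if

$$
\int\big(b_t^2+(1+\|\nabla H\|_F^2)\mathbf 1_{\|H\|>R}\big)\,\mathrm d\mu_t\le\eta^4 .
$$

By (5), each time is good with probability at least $1-\eta$. At a good time, Lemma 13 applies to $\mu=\mu_t$ and $G=G_t$.

**Step 1: $\Theta$ controls the remainder.** Let $t$ be good and $\mu=\mu_t$. Take $w,\phi$ as in Lemma 13, and let $c$ be a median of $\phi$. Both $(\phi-c)_+$ and $(c-\phi)_+$ are admissible, so $\int(\phi-c)^2\,\mathrm d\mu\le2\Theta(\mu)$. Therefore

$$
\operatorname{Var}_\mu(w)^{1/2}\le\sqrt{J(w)/\alpha}+\eta+\sqrt{2\Theta(\mu)}. \tag{15}
$$

**Step 2: stability under maxima.** Assume in addition that $\Theta(\mu)\le1/200$. Let $w_1,w_2$ take values in $[0,1]$, with $\mu(w_i=0)\ge\frac14$ and $\|\nabla w_i\|_\mu\le6\eta$. We claim that

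$$
\int\max(w_1,w_2)\,\mathrm d\mu\le\Theta(\mu)+300\eta. \tag{16}
$$

By (15), the function $\min(w_i/(240\eta),1)$ has variance at most $(\frac1{20}+\frac1{50}+\frac1{10})^2<\frac1{32}$. Its variance is also at least $\frac14\mu(w_i\ge240\eta)$. Hence $\mu(w_i\ge240\eta)\le\frac18$.

It follows that $v=(\max(w_1,w_2)-240\eta)_+$ satisfies $\mu(v>0)\le\frac14$. Since $\|\nabla v\|_\mu\le9\eta$, Lemma 13 provides $\phi$ with $\|v-\phi\|_\mu\le19\eta$. By Chebyshev's inequality, $\mu(\phi>38\eta)\le\frac12$, so $(\phi-38\eta)_+$ is admissible. The integral in (16) is thus at most $\Theta(\mu)+(240+19+38)\eta$.

**Step 3: one time step.** Let $N=\lceil40mR^2/\sqrt\eta\rceil$. Fix $k<N$ and write

$$
\mu=\mu_{k/N},\qquad\mu'=\mu_{(k+1)/N},\qquad y=\mathbf Y_{(k+1)/N}-\mathbf Y_{k/N}.
$$

Let $E_k$ be the event that both times are good and $\|y\|\le1/(20R)$. The last condition holds if $\|H(\mathbf X)\|\le R$ and the Brownian increment has norm at most $1/(40R)$. A fourth moment bound therefore gives

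$$
\mathbb P(E_k^c)\le3\eta+Cm^2R^4/N^2 .
$$

The density $\mathrm d\mu'/\mathrm d\mu$ is proportional to $\exp(y\cdot H-\|H\|^2/(2N))$. On $E_k$, the exponent has modulus at most $0.15$ on $\Omega=\{\|H\|\le2R\}$, and both measures give $\Omega$ mass at least $0.99$. Hence $\frac23\le\mathrm d\mu'/\mathrm d\mu\le\frac32$ on $\Omega$.

Condition on $H$ and on $\mathbf Y$ up to time $k/N$, and suppose that $\Theta(\mu)\le1/200$. Fix $w$ admissible for $\mu$ with $\int w\,\mathrm d\mu\ge\Theta(\mu)-\eta$. Let $\chi=\min(1,(2-\|H\|/R)_+)$, which is supported in $\Omega$. On $E_k$, every $w'$ admissible for $\mu'$ satisfies

$$
\mu(\chi w'=0)\ge\tfrac23\cdot0.49,\qquad\|\nabla(\chi w')\|_\mu\le3\eta\sqrt{3/2}+\eta^2\le6\eta .
$$

By (16), $\int(\chi w'-w)_+\,\mathrm d\mu\le301\eta$. Since $w'\le w+(\chi w'-w)_+ +\mathbf 1_{\|H\|>R}$, taking the supremum over $w'$ gives

$$
\Theta(\mu')\le\int w\,\mathrm d\mu'+C\eta\qquad\text{on }E_k .
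$$

The conditional expectation of $\int w\,\mathrm d\mu'$ is $\int w\,\mathrm d\mu\le\Theta(\mu)$.

Put $\theta_k=\min(\Theta(\mu_{k/N}),1/200)$. When $\Theta(\mu)>1/200$, we trivially have $\theta_{k+1}\le\theta_k$. Combining the two cases,

$$
\mathbb E[\theta_{k+1}]\le\mathbb E[\theta_k]+C\eta+\mathbb P(E_k^c).
$$

**Step 4: conclusion.** Any $w$ admissible for $\mu_0$ satisfies $(\int w\,\mathrm d\mu_0)^2\le\operatorname{Var}_{\mu_0}(w)\le9\eta^2$, so $\theta_0\le3\eta$. Summing over $k$,

$$
\mathbb E[\Theta(\mu_1)]\le100\,\mathbb E[\theta_N]\le C(N\eta+m^2R^4/N)\le CmR^2\sqrt\eta .
$$

Let $r=\eta+\sqrt{2\Theta(\mu_1)}$ if time $1$ is good, and $r=1$ otherwise. By (15), $\operatorname{Var}_{\mu_1}(u)^{1/2}\le\sqrt{J(u)/\alpha}+r$ in both cases. Taking $L^2$ norms conditionally on $H$ proves the proposition, with $\Delta^2=\mathbb E[r^2\mid H]$. ∎

## Appendix E. Proof of Theorem 8

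Let $p\ge4$ be an integer, to be chosen at the end, and let $K=75\sqrt p/\varepsilon$. Take $\Phi=(h,\tilde h)$ from Proposition 6, and $\Lambda=C(1+S)K^\nu\ge\max(1,\|\nabla\Phi\|_p)$. Adding constants to the features changes neither $\mathcal E$ nor $\mathcal J$, so we assume that $\Phi$ is centered. Put $n=\lceil600(p+\Lambda^2)\rceil$.

We verify (5) with $\alpha=1-\varepsilon/2$. Fix $t\in(0,1]$; the case $t=0$ only requires the tail estimates below, since $b_0=0$. All derivatives are evaluated at $\mathbf X$. Let $\bar G_t=I_d+t\nabla\Phi^\top\nabla\Phi$.

**The compression preserves the metric.** Write $M=\nabla\tilde h=M_1+M_2$, where $M_1$ retains the $\lfloor n/16\rfloor$ largest singular values. Then $\|M_2\|\le4\|M\|_F/\sqrt n$. By the standard bounds on Gaussian matrices (Davidson and Szarek, 2001; Halko et al., 2011, Section 10), with probability at least $1-2e^{-n/32}$,

$$
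\|\Gamma M_1v\|\ge\tfrac12\sqrt n\,\|M_1v\|\ \text{ for all }v,\qquad\|\Gamma M_2\|\le\|M_2\|_F+\tfrac54\sqrt n\,\|M_2\|\le6\|M\|_F .
$$

These imply $\sqrt n\,\|Mv\|\le2\|\Gamma Mv\|+16\|M\|_F\|v\|$. Moreover, $\|M\|_F\le e\Lambda$ with probability at least $1-e^{-p}$. When all these bounds hold, $M^\top M\preceq8(\nabla h^+)^\top\nabla h^++7I_d$, and hence

$$
\bar G_t\preceq8G_t. \tag{17}
$$

**The Hessian at the true input.** Since $\mathbf Y_t-tH(\mathbf X)=\mathbf B_t$,

$$
\nabla^2U_t(\mathbf X)\succeq G_t-Z,\qquad Z=\sum_a\mathbf B_{t,a}\nabla^2H_a .
$$

Let $\mathbf B^+$ denote the last $n$ coordinates of $\mathbf B_t$. Given $\mathbf X$ and $\mathbf B^+$, the matrix $Z$ is a combination of the $\nabla^2\Phi_a$ with independent centered Gaussian coefficients, of variance $t$ or $\|\mathbf B^+\|^2/n$. These variances are at most $4t$, except with probability $e^{-n/2}$.

Slowness means that $\sum_a(\nabla^2\Phi_a)^2\preceq K^{-2}\nabla\Phi^\top\nabla\Phi$. When the variances are at most $4t$, the matrix $\bar Z=\bar G_t^{-1/2}Z\bar G_t^{-1/2}$ therefore satisfies

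$$
\Sigma:=\mathbb E[\bar Z^2\mid\mathbf X,\mathbf B^+]\preceq4t\,\bar G_t^{-1/2}\sum_a(\nabla^2\Phi_a)^2\,\bar G_t^{-1/2}\preceq4K^{-2}(I_d-\bar G_t^{-1}).
$$

In particular, $\operatorname{tr}\Sigma^p\le(4/K^2)^p\|\nabla\Phi\|_F^2$. The noncommutative Khintchine inequality (Buchholz, 2001) bounds the conditional expectation of $\operatorname{tr}\bar Z^{2p}$ by $(2p)^p\operatorname{tr}\Sigma^p$. Thus

$$
\mathbb P(\|\bar Z\|>\varepsilon/16)\le e^{-n/2}+\Lambda^2\Big(\frac{2048p}{K^2\varepsilon^2}\Big)^p\le2\Lambda^2e^{-p}.
$$

If $\|\bar Z\|\le\varepsilon/16$ and (17) holds, then $Z\preceq\frac\varepsilon2G_t$ and $b_t(\mathbf X)=0$. In all cases $b_t(\mathbf X)\le\|Z\|_F$, and $\mathbb E\|Z\|_F^4\le C\Lambda^4$ because $\|\nabla^2\Phi\|_F\le\|\nabla\Phi\|_F$. The Cauchy–Schwarz inequality gives

$$
\mathbb E[b_t(\mathbf X)^2]\le C\Lambda^3e^{-p/2}.
$$

**Tails.** By (7) and the Poincaré inequality, $\|\Phi\|_p\le\sqrt p\,\Lambda$. Gaussian moment bounds in $\Gamma$ then give $\mathbb E[\|H(\mathbf X)\|^p]^{1/p}\le p\Lambda$ and $\mathbb E\|\nabla H\|_F^4\le C\Lambda^4$. Therefore (5) holds with $R=ep\Lambda$ and $\eta^5=C\Lambda^3e^{-p/2}$.

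**Conclusion.** Proposition 7 gives

$$
\mathbb E[\Delta^2]\le C(m_0+n)p^2\Lambda^3e^{-p/20}.
$$

The prefactor is bounded by a polynomial in $m_0$, $S$, $p$ and $1/\varepsilon$. We can thus choose $p\le C\ell$ such that $\mathbb E[\Delta^2]\le\delta^5/8$ and $e^{-p}\le\delta/2$. This gives the stated bounds on $K$ and $n$, and $\Delta\le\delta^2/2$ with probability at least $1-\delta/2$.

The function $\Gamma\mapsto\|\nabla h^+\|_2$ is $\Lambda/\sqrt n$-Lipschitz and has mean at most $\Lambda$. By Gaussian concentration, $\|\nabla h^+\|_2^2\le4\Lambda^2\le n$ with probability at least $1-e^{-n/2}\ge1-\delta/2$.

Finally, let $u_T$ be $u$ clipped to $[-T,T]$. Then $\mathcal J_{u_T}\le\mathcal J_u$ and $|u-u_T|\le u^2/(4T)$. Since $\alpha^{-1/2}\le1+\varepsilon$,

$$
\mathcal E_u(g_H)^{1/2}\le(1+\varepsilon)\mathcal J_u(g_H)^{1/2}+2T\Delta+\frac{\|u\|_4^2}{4T}.
$$

The infimum over $T$ of the last two terms is $\sqrt{2\Delta}\,\|u\|_4\le\delta\|u\|_4$. ∎

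## Appendix F. Proof of Proposition 10

(i) Take $u(x)=\|x\|^2/\sqrt{8d}$. If $H$ is affine, the projection of $\mathbf X$ on $\ker\nabla H$ is independent of the features and of the remaining coordinates. It has dimension at least $d-m$, so $\mathcal E_u(g)\ge2(d-m)/(8d)$.

(ii) Let $R=C\sqrt{\log m}$ with $C$ a large absolute constant, and let $d=\lceil e^{R^2/4}\rceil\ge8m$. Define

$$
u(x)=\frac2{R\sqrt d}\sum_{i=1}^de^{Rx_i/2-R^2/4}.
$$

Then $\|\nabla u\|_2^2+\|\nabla^2u\|_2^2=1+R^2/4$. Let $\mathbf X'=\mathbf X+Re_i$, where $i$ is uniform on $\{1,\dots,d\}$ and independent of $(\mathbf X,\boldsymbol\Xi)$. The law of $\mathbf X'$ has density $\|\nabla u\|^2$ with respect to that of $\mathbf X$. Hence

$$
\mathcal J_u(g)=\mathbb E[v^\top G_H(\mathbf X',\boldsymbol\Xi)^{-1}v],\qquad v=\frac{\nabla u(\mathbf X')}{\|\nabla u(\mathbf X')\|}.
$$

With probability $\frac12$, we have $d\,\partial_iu(\mathbf X')^2\ge e^{R^2/2}$. With probability at least $\frac78$, we have $\sum_{k\ne i}\partial_ku(\mathbf X')^2\le8$. Together, these two events give $\|v-e_i\|\le6e^{-R^2/8}$.

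Since $\operatorname{tr}(I_d-G_H^{-1})\le m\le d/8$, we also have $e_i^\top G_H(\mathbf X,\boldsymbol\Xi)^{-1}e_i\ge\frac12$ with probability at least $\frac34$. Finally, $\kappa(H)\le1$ implies

$$
G_H(\mathbf X',\boldsymbol\Xi)\preceq(1+R)^2G_H(\mathbf X,\boldsymbol\Xi).
$$

With probability at least $\frac18$, we therefore have $v^\top G_H(\mathbf X',\boldsymbol\Xi)^{-1}v\ge c/R^2$. After normalizing $u$, the loss is at least $c/R^4$.

(iii) Let $\mathbf Y$ and $\mathbf Y^+$ be the noisy observations of $h(\mathbf X)$ and $h^+(\mathbf X)$. For $u(x)=x_i$, (3) and (6) give $\mathcal E_u(g_H)^{1/2}\le2\lambda^{-1/2}+2c$. For $\lambda$ large and $c$ small, the sign of each $\mathbf X_i$ can thus be recovered from $(\mathbf Y,\mathbf Y^+)$ with error probability at most $1/10$.

The vector $\mathbf s$ of these signs is uniform on $\{\pm1\}^d$ and independent of $\mathbf Y$. Fano's inequality, applied to each sign, and the capacity bound for the Gaussian channel give

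$$
\frac d3\le I(\mathbf s;\mathbf Y^+\mid\mathbf Y)\le I(\mathbf X;\mathbf Y^+)\le\frac n2\log\Big(1+\frac{\operatorname{tr}\operatorname{Cov}(h^+(\mathbf X))}n\Big).
$$

The Poincaré inequality bounds the trace by $\|\nabla h^+\|_2^2$, which concludes the proof. ∎
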